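\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pp}{\mathcal{P}^{r\perp}}
\DeclareMathOperator{\RN}{RN}

\title{Ranked Nora: Row-Selective Normalization\\ for Dimension-Free Matrix Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row-normalized optimizers are cheap to run, but their guarantees deteriorate with the number of rows $m$. Under $(\infty,2)$-smoothness and bounded variance, Nora uses $\mathcal O(mL\sigma^2\Delta\epsilon^{-4})$ stochastic gradients to bring the sum of the gradient's row norms below $\epsilon$. We strengthen this theorem to a bound that does not contain $m$. Our method, Ranked Nora, normalizes only the largest rows and averages longer before it selects more of them. After $T$ stochastic gradients, the $k$ largest rows of the projected gradient have total norm $\mathcal O((kL\sigma^2\Delta/T)^{1/4}+(L\Delta/T)^{1/2})$, simultaneously for every $k$. The case $k=m$ is Nora's rate. In the $(q,2)$-norm the complexity is dimension-free for every $q>4/3$, and its dependence on $m$ improves polynomially on the best previous bound for every $1<q<2$. Lower bounds match for every $k$ and every $q\ne4/3$. In contrast, Nora pays the full factor $m$ in each of these norms for every constant learning rate and momentum. The theorem also holds under weaker hypotheses, which admit scale-invariant losses and heavy-tailed noise.
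\end{abstract}

\section{Introduction}
Matrix optimizers such as Muon \cite{muon} adapt the update to the geometry of a weight matrix $w\in\R^{m\times n}$. RMNP \cite{rmnp} does so in $\mathcal O(mn)$ operations by normalizing each row of the momentum. Nora, introduced by Yuan et al.\ \cite{nora}, first makes each momentum row perpendicular to the corresponding weight row. Their main convergence theorem bounds the projected gradient, averaged over $T$ iterations, by
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\E\|\G(w_t)\|_{1,2}
=\mathcal O\Big(\Big(\frac{mL\sigma^2\Delta}{T}\Big)^{1/4}+\Big(\frac{L\Delta}{T}\Big)^{1/2}\Big).
\end{equation}
Here $L$ is the $(\infty,2)$-smoothness constant, $\sigma^2$ is the variance and $\Delta$ is the initial gap.

This estimate limits the total gradient mass but allows a single row to carry most of it. We show that this does happen for Nora. Yet the factor $m$ is forced on an algorithm only when the gradient is spread thinly over all rows. A gradient concentrated on $k$ rows is easier to detect, and should cost $k$ rather than $m$. The difficulty is that $k$ is unknown, changes along the trajectory, and determines both the right step size and the right amount of averaging.

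We resolve this with a test that moves through the possible values of $k$ in increasing order. Its cost is always covered by the descent that follows, so treating all $k$ together loses only a constant factor. We make three contributions.
\begin{itemize}
\item We prove that Ranked Nora needs $\mathcal O(L\sigma^2\Delta\epsilon^{-4}+L\Delta\epsilon^{-2})$ gradients to reach accuracy $\epsilon$ in a norm that dominates $m^{-1/4}\|\cdot\|_{1,2}$ (Theorem~\ref{thm:main}). The conclusion contains the rate \eqref{eq:source}, and the hypotheses are weaker than those of \cite{nora}.
\item We determine the optimal dependence on $m$ in every $(q,2)$-norm, apart from a logarithmic gap at $q=4/3$ (Corollary~\ref{cor:q} and Theorem~\ref{thm:lower}). The same results hold for singular values in Muon's geometry.
\item We show that a change of algorithm is necessary. With any constant learning rate and momentum, Nora can be slower by a factor of order $m$ (Proposition~\ref{prop:nora}).
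\end{itemize}

\section{Notations}
We write $x_{i:}$ for row $i$ of $x\in\R^{m\times n}$, and $\|x\|_{q,2}$ for the $\ell_q$ norm of the vector $(\|x_{i:}\|_2)_{i\le m}$. Thus $\|x\|_{2,2}=\|x\|_F$. Let $\|x\|_{(k)}$ be the sum of the $k$ largest row norms, with $\|x\|_{(0)}=0$, and put
\[
\|x\|_\diamond:=\max_{1\le k\le m}k^{-1/4}\|x\|_{(k)},\qquad\text{so that}\qquad \|x\|_{1,2}\le m^{1/4}\|x\|_\diamond .
\]
The operator $\RN_k$ scales the $k$ largest rows to unit length and sets the others to zero. Zero rows stay zero, and ties are broken by index. For $d=\RN_k(x)$ and any $y$,
\begin{equation}\label{eq:facts}
\|d\|_{\infty,2}\le1,\qquad \langle x,d\rangle=\|x\|_{(k)},\qquad |\langle y,d\rangle|\le\|y\|_{(k)}\le\sqrt k\,\|y\|_F .
\end{equation}
The map $\Pp_w$ projects row $i$ onto the orthogonal complement of $w_{i:}$, for each $i$. It increases no row norm. As in \cite{nora}, stationarity is measured by $\G(w):=\Pp_w(\nabla f(w))$. The initial point $w_0$ has nonzero rows. Constants $c_p,C_p>0$ depend only on $p$ and may change between lines.

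\section{Related Work}
\subsection{Normalized Momentum in General Norms}
The analyses of RMNP and Nora follow the momentum-tracking argument of Cutkosky and Mehta \cite{cm}. Kovalev \cite{kovalev} and Pethick et al.\ \cite{scion} analyze this type of method in arbitrary norms. With tuned parameters the complexity is $\mathcal O(\rho^2L\sigma^2\Delta\epsilon^{-4})$, where $\rho$ is the largest ratio of the dual norm to the Frobenius norm \cite{kovalev}. Taking $\|\cdot\|_{q,2}$ as the dual norm gives $\rho^2=m^{2/q-1}$ for $1\le q\le2$. To our knowledge this is the best previous bound under the hypotheses of \cite{nora}.

Other analyses state their assumptions coordinate by coordinate \cite{signsgd,jmm}, or in terms adapted to the update geometry \cite{hps,schattor,zl}. We assume only a Frobenius bound on the noise, and both noise and curvature may move between rows as $w$ changes.

\subsection{Lower Bounds}
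Arjevani et al.\ \cite{arjevani} proved that $L\sigma^2\Delta\epsilon^{-4}$ is the optimal Euclidean complexity. Zhang and Lin \cite{zl} and H\"ubler et al.\ \cite{hps} showed that a dimension factor is unavoidable for nuclear-norm stationarity, including under heavy-tailed noise. These results measure the gradient in the dual of the smoothness norm. We determine what happens between that norm and the Frobenius norm. Our Theorem~\ref{thm:lower} is a short reduction to the Euclidean lower bound. Proposition~\ref{prop:nora} uses skewed noise, a familiar obstacle for sign methods \cite{ef}.

\subsection{Sparse Updates and Adaptive Sampling}
Several components of our method are known. Top-$k$ updates are common in gradient compression \cite{stich}, and Ky Fan norms have been used to define low-rank variants of Muon \cite{kyfan}. Byrd et al.\ \cite{byrd} enlarge a batch until the gradient estimate is reliable. Comparing estimates at successive scales is the idea behind Lepski's method \cite{lepski}, and restarting a capped run is standard for Las Vegas algorithms \cite{luby}. Our contribution is the coupling of row count, sample size and step size, and the simultaneous guarantee that it yields.

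\section{Ranked Nora Optimizer}
\subsection{Design Concept}
We begin with an informal calculation. Suppose that $k$ rows of the gradient have total norm $\theta$. Averaging $N\approx k\sigma^2/\theta^2$ samples reveals them, and a normalized step on those rows lowers the loss by about $\theta^2/L$. The descent per sample is therefore about $\theta^4/(kL\sigma^2)$. It is the same for all $k$ when $\theta\propto k^{1/4}$. Three design rules follow.

\textbf{Select few rows first.} We double the sample size in stages and let $k$ grow with it. The last stage dominates the cost, so the earlier tests are almost free.

\textbf{Move only when the step pays for its samples.} The threshold and the step size both grow like $\sqrt N$. The intended descent is then proportional to $N$.

\textbf{Check that successive estimates agree.} An early test may miss a signal because of noise. If all successive estimates agree, the last one validates every earlier test, and no union bound over scales is needed.

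To state the method, let $p\in(1,2]$ be the order of the noise moment. The setting of \cite{nora} is $p=2$. For a level $J\ge0$ and stages $0\le j\le J$, define
\begin{equation}\label{eq:params}
\theta_j=\sqrt{L\Delta\,2^{j-J}},\qquad
\nu_j=2\sigma\,2^{-j(p-1)/p},\qquad
k_j=\min\Big\{m,\Big\lfloor\Big(\frac{\theta_j}{8\nu_j}\Big)^2\Big\rfloor\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{One attempt of Ranked Nora at level $J$}\label{alg}
\begin{algorithmic}
\STATE $w\gets w_0$, \ $j\gets0$
\LOOP
\STATE $v\gets$ mean of $2^j$ fresh stochastic gradients at $w$; \quad $u_j\gets\Pp_w(v)$
\IF{$\|u_j\|_{(k_j)}>\theta_j$}
\STATE $w\gets w-(\theta_j/L)\RN_{k_j}(u_j)$, \ $j\gets0$ \hfill\COMMENT{move}
\ELSIF{$j\ge1$ and $\|u_j-u_{j-1}\|_F>8\nu_{j-1}$}
\STATE $j\gets0$ \hfill\COMMENT{discard}
\ELSIF{$j=J$}
\STATE \textbf{return} $w$
\ELSE
\STATE $j\gets j+1$
\ENDIF
\ENDLOOP
\end{algorithmic}
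\end{algorithm}

\emph{Ranked Nora} runs Algorithm~\ref{alg} at levels $J=0,1,2,\dots$ in turn. An attempt that has not returned after $24\cdot2^J$ oracle calls is abandoned, and the level is attempted again. The output $\hat w_T$ is the last point returned within the first $T$ calls, or $w_0$ if there is none. The method keeps Nora's perpendicular unit-length row updates and its $\mathcal O(mn)$ cost per gradient. Exponential momentum is replaced by an average of adaptive length. Table~\ref{tab} compares the resulting guarantees.

\begin{table}[h]
\centering
\caption{The factor multiplying $L\sigma^2\Delta\epsilon^{-4}$ for stationarity in $\|\cdot\|_{q,2}$, under $(\infty,2)$-smoothness and Frobenius variance $\sigma^2$. The second and third rows follow from the cited results by comparing norms.}\label{tab}
\begin{tabular}{lccccc}
\toprule
&$q=1$&$1<q<\frac43$&$q=\frac43$&$\frac43<q<2$&$q=2$\\
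\midrule
Nora \cite{nora} (tight, Prop.~\ref{prop:nora})&$m$&$m$&$m$&$m$&$m$\\
SGD \cite{gl}&$m^2$&$m^{4/q-2}$&$m$&$m^{4/q-2}$&$1$\\
Update norm chosen for $q$ \cite{kovalev}&$m$&$m^{2/q-1}$&$\sqrt m$&$m^{2/q-1}$&$1$\\
Ranked Nora, one run for all $q$&$m$&$m^{4/q-3}$&$\log^3(2m)$&$1$&$1$\\
\midrule
Lower bound (Thm.~\ref{thm:lower})&$m$&$m^{4/q-3}$&$1$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Theoretical Analysis}
Fix $L,\Delta,\sigma>0$. We call the hypotheses of \cite{nora} the \emph{standard assumptions}: $f(w_0)-\inf f\le\Delta$, the oracle is conditionally unbiased with Frobenius variance at most $\sigma^2$, and
\begin{equation}\label{eq:smooth}
\|\nabla f(w)-\nabla f(w')\|_{1,2}\le L\|w-w'\|_{\infty,2}\qquad\text{for all }w,w'.
\end{equation}
Any batch size is absorbed into $\sigma$. With stochastic gradients $g_t$ at $w_t$, Nora is the case $k=m$ of
\begin{equation}\label{eq:nora}
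v_0=0,\qquad v_{t+1}=\beta v_t+(1-\beta)g_t,\qquad w_{t+1}=w_t-\eta\RN_k\big(\Pp_{w_t}(v_{t+1})\big).
\end{equation}

\subsubsection{Row Scaling for Nora}
We first show that neither retuning nor a sharper analysis removes $m$ from Nora's bound, even if only the largest row is measured.

\begin{proposition}[The factor $m$ is intrinsic to Nora]\label{prop:nora}
Let $m,n\ge2$, and let $T$ be sufficiently large in terms of $m,L,\Delta,\sigma$. For every $\eta>0$ and $\beta\in[0,1)$, there are an initial point and an instance satisfying the standard assumptions on which Nora has
\[
\frac1T\sum_{t=0}^{T-1}\E\|\G(w_t)\|_{(1)}\ge\frac1{520}\Big(\frac{mL\sigma^2\Delta}{T}\Big)^{1/4}.
\]
\end{proposition}

For one prescribed $k$, selecting rows is enough to replace $m$ by $k$.

\begin{proposition}[A fixed number of rows]\label{prop:fixed}
Under the standard assumptions, \eqref{eq:nora} satisfies
\[
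\frac1T\sum_{t=0}^{T-1}\E\|\G(w_t)\|_{(k)}\le\frac{\Delta}{T\eta}
+2\Big[\frac{L\eta\beta}{1-\beta}+\sqrt k\,\sigma\sqrt{\frac{1-\beta}{1+\beta}}+\frac{\beta\sqrt{2L\Delta}}{(1-\beta)T}\Big]+\frac{L\eta}2 .
\]
\end{proposition}

The last term in the bracket is the initial error caused by $v_0=0$, which the proof in \cite{nora} omits. For large $T$ the bound is minimized by $1-\beta\propto k^{-1/2}$ and $\eta\propto k^{-1/4}$. Different values of $k$ thus call for different parameters, and this is the conflict that Algorithm~\ref{alg} resolves.

\subsubsection{Convergence Analysis}
Perpendicular steps never shorten a row, so all iterates lie in
\[
\Omega:=\{w:\|w_{i:}\|_2\ge\|w_{0,i:}\|_2\text{ for all }i\}.
\]
The next two assumptions follow from the standard ones, with $p=2$.

\begin{assumption}[One-sided tangential smoothness]\label{ass:f}
The loss is differentiable on $\Omega$, and $f(w_0)-f^\star\le\Delta$ for $f^\star:=\inf_\Omega f$. For all $w\in\Omega$ and all $h$ with $\Pp_w(h)=h$,
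\[
f(w+h)\le f(w)+\langle\nabla f(w),h\rangle+\tfrac L2\|h\|_{\infty,2}^2 .
\]
\end{assumption}

\begin{assumption}[Noise]\label{ass:g}
Given the past, an oracle call at $w\in\Omega$ returns $g$ with $\E g=\nabla f(w)$ and $\E\|g-\nabla f(w)\|_F^p\le\sigma^p$, where $p\in(1,2]$.
\end{assumption}

Define
\[
\gamma:=\frac p{3p-2},\qquad A_T:=\sqrt{\frac{L\Delta}T},\qquad b_k(T):=A_T+A_T^{1-\gamma}(\sigma\sqrt k)^{\gamma}.
\]
For $p=2$ this reads $b_k(T)=(L\Delta/T)^{1/2}+(kL\sigma^2\Delta/T)^{1/4}$.

\begin{theorem}[Ranked Nora under $(\infty,2)$-smoothness]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, for every $T\ge1$,
\[
\E\Big[\max_{1\le k\le m}\frac{\|\G(\hat w_T)\|_{(k)}}{b_k(T)}\Big]\le C_p .
\]
In particular, for $p=2$, we have $\E\|\G(\hat w_T)\|_\diamond\le\epsilon$ after
\[
T=\mathcal O\big(1+L\Delta\,\epsilon^{-2}+L\sigma^2\Delta\,\epsilon^{-4}\big)
\]
oracle calls, with an absolute constant.
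\end{theorem}

The maximum is inside the expectation, so a single output is controlled at all scales. This gives the following consequences.

\begin{corollary}[Mixed-norm counterparts]\label{cor:q}
Under the same assumptions, for $1\le q<\infty$,
\[
\E\|\G(\hat w_T)\|_{q,2}\le C_p\Big[A_T+A_T^{1-\gamma}\sigma^\gamma\Big(\sum_{i=1}^m i^{\,q(\gamma/2-1)}\Big)^{1/q}\Big].
\]
This is bounded independently of $m$ when $q>\frac{6p-4}{5p-4}$. For $p=2$ it gives the factors in Table~\ref{tab}, with constants depending on $q$.

Moreover, let $p=2$, and let $m_\epsilon\le m$ be the least $k\ge1$ such that $\|\G(w)\|_{1,2}\le2\|\G(w)\|_{(k)}+\epsilon/2$ on $\Omega$. Then $\E\|\G(\hat w_T)\|_{1,2}\le\epsilon$ after $\mathcal O(1+L\Delta\epsilon^{-2}+m_\epsilon L\sigma^2\Delta\epsilon^{-4})$ calls.
\end{corollary}

Thus, in the norm used by \cite{nora}, $m$ is replaced by the number of rows that carry the gradient. The algorithm does not know this number, and the rows may vary with $w$.

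\begin{theorem}[Optimality at every scale]\label{thm:lower}
Let $1\le k\le m$, and let $T$ be large enough that $A_T\le\sigma\sqrt k$ and $b_k(T)\le\sqrt{L\Delta}$. Let $n$ be sufficiently large, let $r>0$ be arbitrary, and let every row of $w_0$ equal $re_n$. There is a distribution over instances satisfying \eqref{eq:smooth}, $f(w_0)-\inf f\le\Delta$ and Assumption~\ref{ass:g} at every $w$, such that the output $\hat w$ of any randomized algorithm using $T$ stochastic gradients obeys
\[
\E\|\nabla f(\hat w)\|_{(k)}\ge c_p\,b_k(T),\qquad \E\|\nabla f(\hat w)\|_{q,2}\ge c_p\,k^{1/q-1}b_k(T)\quad(q\ge1).
\]
The same bounds hold for $\G(\hat w)$ if the rows of $\hat w$ always lie within angle $\pi/3$ of $e_n$.
\end{theorem}

Taking $k=1$ and $k=m$ gives the last row of Table~\ref{tab}. For large $r$, the angle condition holds for every method whose total movement is bounded independently of $r$, including Nora and Ranked Nora. For the ordinary gradient there is no restriction on the algorithm, and Proposition~\ref{prop:muon}(a) supplies the matching upper bound.

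Finally, we consider the row-wise scale-invariant losses that motivate Nora. The corresponding corollary in \cite{nora} covers only constant functions. Indeed, invariance gives $\nabla f(cw)=\nabla f(w)/c$, which contradicts \eqref{eq:smooth} as $c\to0$ unless $\nabla f(w)=0$. Following Arora et al.\ \cite{arora}, we measure curvature on the unit spheres instead.

\begin{corollary}[Row-wise scale invariance]\label{cor:scale}
Let $f$ be $C^2$ on the matrices with nonzero rows, with $f(Dw)=f(w)$ for all positive diagonal $D$. Let $L_S$ be the maximum of $|\nabla^2f(w)[h,h]|$ over $w$ with unit rows and $\|h\|_{\infty,2}\le1$. Then Assumption~\ref{ass:f} holds with $L=L_S/\min_i\|w_{0,i:}\|_2^2$ and a finite $\Delta$. Under Assumption~\ref{ass:g}, Theorem~\ref{thm:main} and Corollary~\ref{cor:q} hold with $\nabla f$ in place of $\G$.
\end{corollary}

\paragraph{Proof sketch.}
Let $X$ be the error of a stage divided by $\nu_j$, so that $\E X\le1$. A move lowers the loss by at least $\Delta2^{j-J}(\frac12-\frac X8)$. A discard requires two consecutive values of $X$ to sum to more than $8$. Hence the samples lost to noise are, in expectation, at most half of all samples, and an attempt costs $\mathcal O(2^J)$. When the attempt returns, all tests have passed at the same point, and the agreement checks reduce their errors to the error of the last stage. Appendix~\ref{app} contains the full proofs.

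\subsection{Compared with RMNP and Muon}
The argument uses little beyond \eqref{eq:facts}, so it also applies to the geometries of RMNP and Muon.

\begin{proposition}\label{prop:muon}
Omit the projection in Algorithm~\ref{alg}. Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold with $\Omega=\R^{m\times n}$ and for all $h$.
\begin{itemize}
\item[(a)] Theorem~\ref{thm:main} and Corollary~\ref{cor:q} hold with $\nabla f$ in place of $\G$.
\item[(b)] Let $m\le n$. Replace row norms by singular values throughout, and replace $\RN_k(u)$ by $U_kV_k^\top$, formed from the leading $k$ singular pairs of $u$. Then part (a) and the bounds on $\nabla f$ in Theorem~\ref{thm:lower} remain true.
\end{itemize}
\end{proposition}

Thus, under spectral smoothness and bounded Frobenius variance, Schatten-$q$ stationarity has dimension-free complexity for $q>4/3$ and does not for $q<4/3$.

\section{Conclusion}
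Nora's convergence rate is the case $k=m$ of a family of optimal bounds, and Ranked Nora attains the whole family at one point. This removes the dependence on the number of rows for $q>4/3$ and gives its optimal power for $q<4/3$. The worst-case order at $q=1$ is unchanged, as Theorem~\ref{thm:lower} requires. At $q=4/3$ a gap of $\log^3(2m)$ remains. Like the tuning in \cite{nora}, our method uses $L$, $\sigma$ and $\Delta$, although it does not use $T$. It also restarts and returns a selected iterate, and we have not evaluated it experimentally.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:nora}}
\begin{proof}
Put $\epsilon=(mL\sigma^2\Delta/T)^{1/4}$, and start every row at $2\eta Te_n$. A row moves by at most $\eta$ per step, so it stays within angle $\pi/6$ of $e_n$. In both instances below, every stochastic gradient row is a multiple of $e_1$. Two facts follow.
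\begin{itemize}
\item Projection retains at least a fraction $\sqrt3/2$ of the norm of each gradient row.
\item If a momentum row is $\mu e_1$ with $\mu\ne0$, the first entry of that weight row moves in the direction $-\operatorname{sign}\mu$, by an amount in $[\sqrt3\eta/2,\eta]$.
\end{itemize}

\emph{Case 1: $\eta\le\Delta/(\epsilon T)$.} Use exact gradients of $f(w)=h(w_{11})$, where
\[
h'(x)=\min\big\{\epsilon/2,\ \max\{0,\ \epsilon/2+L(x+\eta T)\}\big\}.
\]
Then \eqref{eq:smooth} holds, and the gap is $\epsilon\eta T/2+\epsilon^2/(8L)\le\Delta$ for large $T$. Every iterate has $w_{11}\ge-\eta T$, so $\|\G(w_t)\|_{(1)}\ge\sqrt3\epsilon/4$.

\emph{Case 2: $\eta>\Delta/(\epsilon T)$.} Equivalently, $L\eta m\sigma^2>\epsilon^3$. Let $s=\epsilon/13$ and $f(w)=h(x(w))$, where
\[
x(w)=\frac{w_{11}}4+\frac1{m-1}\sum_{i=2}^mw_{i1},\qquad h'(x)=\max\{-s,\min\{s,Lx/2\}\}.
\]
The smoothness constant is at most $(5/4)^2L/2\le L$, and $w_0$ is a minimizer.

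Set $\lambda=4s^2/((m-1)\sigma^2)$ and $W=\lfloor1/(2\lambda)\rfloor$. Since $W$ has order $\sqrt T$, we have $8\le W\le T$ for large $T$. The oracle adds $\zeta_t/(m-1)$ to each entry $(i,1)$ with $i\ge2$. The $\zeta_t$ are independent, equal to $2s$ with probability $1-\lambda$ and to $-2s(1-\lambda)/\lambda$ otherwise. This noise is centered, with Frobenius variance $4s^2(1-\lambda)/(\lambda(m-1))\le\sigma^2$.

Consider $W$ consecutive iterations. With probability at least $1-\lambda W\ge1/2$, all of them have $\zeta_t=2s$, and hence $h'+\zeta_t>0$. Rows $2,\dots,m$ share one momentum $\mu_te_1$. On this event, once $\mu_t$ is nonnegative it is positive for the rest of the window. The window therefore splits into at most two runs on which $x(w_t)$ is monotone, with increments of size at least $(\sqrt3/2-1/4)\eta>\eta/2$.

It follows that at most $2(8s/(L\eta)+1)$ iterates in the window have $|x(w_t)|<2s/L$. We have $W\ge1/(4\lambda)\ge m\sigma^2/(32s^2)$ and $s^3\le L\eta m\sigma^2/2048$, so $16s/(L\eta)\le W/4$. Also $2\le W/4$. Thus at least half of the iterates in the window have $|h'|=s$. At those iterates the first row of $\G$ has norm at least $\sqrt3s/8>s/5$.

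Disjoint windows cover at least half of the $T$ iterations. The expected average is therefore at least $\frac12\cdot\frac12\cdot\frac12\cdot\frac s5=\epsilon/520$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}
\begin{proof}
We follow the tracking argument of \cite{cm,nora}. With $\zeta_j=g_j-\nabla f(w_j)$, the error $y_t=v_{t+1}-\nabla f(w_t)$ equals
\[
(1-\beta)\sum_{j=0}^t\beta^{t-j}\zeta_j+\sum_{j=1}^t\beta^{t-j+1}\big(\nabla f(w_{j-1})-\nabla f(w_j)\big)-\beta^{t+1}\nabla f(w_0).
\]
Use $\|\cdot\|_{(k)}\le\sqrt k\|\cdot\|_F$ and martingale orthogonality on the first sum. Use $\|\cdot\|_{(k)}\le\|\cdot\|_{1,2}$ on the other terms. Since \eqref{eq:smooth} implies $\|\nabla f(w_0)\|_{1,2}^2\le2L\Delta$, we get
\[
\E\|y_t\|_{(k)}\le\sqrt k\,\sigma\sqrt{\frac{1-\beta}{1+\beta}}+\frac{L\eta\beta}{1-\beta}+\beta^{t+1}\sqrt{2L\Delta}.
\]
The direction $d_t=\RN_k(\Pp_{w_t}(v_{t+1}))$ is row-wise perpendicular to $w_t$. By \eqref{eq:facts},
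\[
\langle\nabla f(w_t),d_t\rangle\ge\|\Pp_{w_t}(v_{t+1})\|_{(k)}-\|y_t\|_{(k)}\ge\|\G(w_t)\|_{(k)}-2\|y_t\|_{(k)}.
\]
Insert this into $f(w_{t+1})\le f(w_t)-\eta\langle\nabla f(w_t),d_t\rangle+L\eta^2/2$, take expectations, and sum over $t$.
\end{proof}

\subsection{Preliminaries for Theorem~\ref{thm:main}}
\subsubsection{Setup}
Fix a level $J$ and put $H=2^J$. We first study one attempt without its cap. All statements about it hold conditionally on the history before it starts.

A \emph{stage} is one pass through the loop, and its \emph{index} is the current value of $j$. An \emph{epoch} is a sequence of stages with indices $0,1,\dots,j$ that ends in a move, a discard or a return. The point $w$ is fixed during an epoch, and the epoch uses fewer than $2\cdot2^j$ samples. For a stage with index $j$ at $w$, define its normalized error
\[
X:=\|u_j-\G(w)\|_F/\nu_j .
\]

\subsubsection{Auxiliary Lemmas}
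\begin{lemma}[Error of a stage]\label{lem:noise}
Conditionally on the history before a stage, $\E X^p\le1$, and hence $\E X\le1$.
\end{lemma}
\begin{proof}
The map $x\mapsto\|x\|_F^{p-2}x$ is $(p-1)$-H\"older with constant $2^{2-p}\le2$ \cite{rn}. Integrating along a segment gives
\[
\|x+y\|_F^p\le\|x\|_F^p+p\langle\|x\|_F^{p-2}x,y\rangle+2\|y\|_F^p .
\]
Apply this successively to the partial sums of the $2^j$ oracle errors. The linear terms have mean zero, so the full sum has $p$th moment at most $2\cdot2^j\sigma^p$. This is the von Bahr--Esseen inequality. The mean of the errors therefore has $p$th moment at most $2\sigma^p2^{-j(p-1)}\le\nu_j^p$, and projection does not increase its norm.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
A move at index $j$, from $w$ to $w^+$, satisfies
\[
f(w)-f(w^+)\ge\frac{\Delta}{H}\,2^j\Big(\frac12-\frac X8\Big).
\]
Moreover, $\|\G(w)\|_{(m)}^2\le2L(f(w)-f^\star)$ for every $w\in\Omega$.
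\end{lemma}
\begin{proof}
The direction $d=\RN_{k_j}(u_j)$ is row-wise perpendicular to $w$. By \eqref{eq:params}, $\sqrt{k_j}\,\nu_j\le\theta_j/8$. Hence \eqref{eq:facts} gives
\[
\langle\nabla f(w),d\rangle=\langle\G(w),d\rangle\ge\|u_j\|_{(k_j)}-\sqrt{k_j}\,\nu_jX\ge\theta_j(1-X/8).
\]
Apply Assumption~\ref{ass:f} with $h=-(\theta_j/L)d$, and use $\theta_j^2/L=\Delta2^j/H$.

For the second claim, apply the assumption with $h=-L^{-1}\|\G(w)\|_{(m)}\RN_m(\G(w))$. Since $w+h\in\Omega$, we have $f(w+h)\ge f^\star$.
\end{proof}

\begin{lemma}[Cost of an attempt]\label{lem:cost}
The attempt returns almost surely. Let $S$ be its number of samples, $\hat w$ its output, and $\hat X$ the normalized error of its last stage. Then
\[
\E S\le12H,\qquad \E[f(\hat w)-f^\star]\le\tfrac52\Delta,\qquad \E\hat X^p\le12 .
\]
\end{lemma}
\begin{proof}
Consider the first $\ell$ stages, or all stages if there are fewer. Summing over them, put
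\[
S_\ell=\sum2^j,\qquad Z_\ell=\sum2^jX .
\]
Whether a stage occurs, and its index, are determined before its samples are drawn. Lemma~\ref{lem:noise} therefore gives $\E Z_\ell\le\E S_\ell\le\ell H<\infty$.

Summing Lemma~\ref{lem:descent} shows that the current point $w$ satisfies
\begin{equation}\label{eq:telescope}
0\le f(w)-f^\star\le\Delta-\frac\Delta H\sum_{\text{moves}}2^j\Big(\frac12-\frac X8\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:moves}
\sum_{\text{moves}}2^j\le2H+\frac14\sum_{\text{moves}}2^jX .
\end{equation}

At a discard, let $X'$ be the normalized error of the preceding stage. Both stages estimate the same $\G(w)$, so $8\nu_{j-1}<\nu_jX+\nu_{j-1}X'$. Thus $X+X'>8$, and
\begin{equation}\label{eq:discards}
2^j\le\tfrac14\big(2^jX+2^{j-1}X'\big).
\end{equation}
Each move or discard ends its own epoch. No stage therefore appears twice on the right sides of \eqref{eq:moves} and \eqref{eq:discards}, and the sum of $2^j$ over all moves and discards is at most $2H+Z_\ell/4$.

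At most one epoch ends in neither a move nor a discard, and it uses fewer than $2H$ samples. Hence
\[
S_\ell\le2\big(2H+Z_\ell/4\big)+2H=6H+Z_\ell/2 .
\]
Taking expectations gives $\E Z_\ell\le\E S_\ell\le12H$. By monotone convergence, $\E S\le12H$ and $\E Z_\infty\le12H$. In particular, the attempt returns almost surely.

Now \eqref{eq:telescope} gives $\E[f(\hat w)-f^\star]\le\Delta+\Delta\,\E Z_\infty/(8H)\le5\Delta/2$. Finally, $\hat X^p$ is at most the sum of $X^p$ over all stages of index $J$. By Lemma~\ref{lem:noise}, the expectation of that sum is at most the expected number of such stages, which is at most $\E S/H\le12$.
\end{proof}

\begin{lemma}[All scales at the returned point]\label{lem:cert}
The variable $R:=\max_{1\le k\le m}\|\G(\hat w)\|_{(k)}/b_k(H)$ satisfies $\E R^p\le C_p$.
\end{lemma}
\begin{proof}
Let $u_0,\dots,u_J$ be the estimates of the last epoch, and put $\kappa=(1-2^{-(p-1)/p})^{-1}$. This epoch has no discard, so for every $j\le J$,
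\[
\|u_j-\G(\hat w)\|_F\le8\sum_{i=j}^{J-1}\nu_i+\nu_J\hat X\le8\nu_j\big(\kappa+\hat X/8\big).
\]
It also has no move, so $\|u_j\|_{(k_j)}\le\theta_j$. By \eqref{eq:facts} and $8\nu_j\sqrt{k_j}\le\theta_j$,
\begin{equation}\label{eq:allj}
\|\G(\hat w)\|_{(k_j)}\le\theta_j\big(1+\kappa+\hat X/8\big)\qquad\text{for all }0\le j\le J .
\end{equation}

Fix $1\le k\le m$. Since $\theta_j=A_H2^{j/2}$ and $\frac12+\frac{p-1}p=\frac1{2\gamma}$,
\[
k_j\ge k\iff 2^{j/(2\gamma)}\ge\frac{16\sigma\sqrt k}{A_H}\iff\theta_j\ge t_k:=A_H^{1-\gamma}(16\sigma\sqrt k)^\gamma .
\]
Note that $t_k\le16\,b_k(H)$, because $\gamma\le1$.

If $t_k\le\theta_J$, take the least $j$ with $\theta_j\ge t_k$. Then $k_j\ge k$ and $\theta_j\le\max\{A_H,\sqrt2\,t_k\}\le23\,b_k(H)$, so \eqref{eq:allj} bounds $\|\G(\hat w)\|_{(k)}$.

If $t_k>\theta_J=\sqrt{L\Delta}$, the second part of Lemma~\ref{lem:descent} gives
\[
\|\G(\hat w)\|_{(k)}\le\sqrt{2L(f(\hat w)-f^\star)}\le16\,b_k(H)\sqrt{2(f(\hat w)-f^\star)/\Delta}.
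\]
Together the two cases yield
\[
R\le23\big(1+\kappa+\hat X/8\big)+16\sqrt{2(f(\hat w)-f^\star)/\Delta}.
\]
Since $p\le2$, Lemma~\ref{lem:cost} bounds the $p$th moment of the right side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:cost} and Markov's inequality, each capped attempt returns with conditional probability at least $1/2$. The number $M_J$ of attempts at level $J$ thus satisfies $\Pr(M_J>\ell)\le2^{-\ell}$.

Let $R_J$ be the variable of Lemma~\ref{lem:cert} for the successful attempt at level $J$. A successful capped attempt coincides with the uncapped one. Summing over attempts gives
\[
\E R_J^p\le\sum_{\ell\ge1}\Pr(M_J\ge\ell)\,C_p\le2C_p .
\]
Regard $w_0$ as the output of level $-1$, and define $R_{-1}$ using $b_k(1/2)$. Since $b_k(1/2)\ge\sqrt{2L\Delta}$, Lemma~\ref{lem:descent} gives $R_{-1}\le1$.

Let $\tau_J$ be the total number of calls when level $J$ is completed, with $\tau_{-1}=0$. For $J\ge0$,
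\[
2^J\le\tau_J\le24\sum_{i=0}^J2^iM_i .
\]
With $p'=p/(p-1)$, Minkowski's inequality gives $(\E\tau_{J+1}^{p'})^{1/p'}\le C_p2^J$ for all $J\ge-1$. H\"older's inequality then gives $\E[R_J\tau_{J+1}]\le C_p2^J$.

The point $\hat w_T$ is the output of level $J$ exactly when $\tau_J\le T<\tau_{J+1}$. In that case $2^J\le T$, and so $b_k(2^J)\le(T/2^J)^{1/2}b_k(T)$ for every $k$. Using $\mathbf 1\{\tau_{J+1}>T\}\le\tau_{J+1}/T$, we obtain
\[
\E\max_k\frac{\|\G(\hat w_T)\|_{(k)}}{b_k(T)}
\le\sum_{J=-1}^{\lfloor\log_2T\rfloor}\Big(\frac T{2^J}\Big)^{1/2}\frac{\E[R_J\tau_{J+1}]}T
\le C_p\sum_{J=-1}^{\lfloor\log_2T\rfloor}\Big(\frac{2^J}T\Big)^{1/2}\le C_p .
\]
For $p=2$ we have $b_k(T)\le k^{1/4}b_1(T)$. Hence $\E\|\G(\hat w_T)\|_\diamond\le C_2\,b_1(T)$, which gives the stated complexity.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:q}}
\begin{proof}
Let $R$ be the maximum in Theorem~\ref{thm:main}, and put $a_i=A_T\mathbf 1\{i=1\}+A_T^{1-\gamma}\sigma^\gamma i^{\gamma/2-1}$. Since $\sum_{i\le k}i^{\gamma/2-1}\ge k^{\gamma/2}$,
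\[
\|\G(\hat w_T)\|_{(k)}\le R\,b_k(T)\le R\sum_{i\le k}a_i\qquad\text{for every }k .
\]
The row norms of $\G(\hat w_T)$ are thus weakly majorized by $Ra$. Weak majorization of nonnegative vectors implies the same ordering of their $\ell_q$ norms \cite[Chapters II and IV]{bhatia}. Hence $\|\G(\hat w_T)\|_{q,2}\le R\|a\|_q$, and the first claim follows.

For $p=2$, the quantity $(\sum_{i\le m}i^{-3q/4})^{4/q}$ has order $m^{4/q-3}$ for $q<4/3$, order $\log^3(2m)$ for $q=4/3$, and order $1$ for $q>4/3$. The last claim follows from $\E\|\G(\hat w_T)\|_{1,2}\le2C_2\,b_{m_\epsilon}(T)+\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the following Euclidean lower bound. It is \cite[Theorem 3.1]{zl} for matrices with one row, and the case $p=2$ is due to \cite{arjevani}.

\begin{quote}
There are $c'_p,c''_p>0$ with the following property. Let $\epsilon\le c'_p\min\{\sqrt{L\Delta},\sigma_0\}$, and let $n_0$ be sufficiently large. There is a distribution over functions $h:\R^{n_0}\to\R$ with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$, together with an unbiased gradient oracle of $p$th central moment at most $\sigma_0^p$, such that the $N$th query $x_N$ of any randomized algorithm has $\E\|\nabla h(x_N)\|_2>\epsilon$ whenever
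\[
N<c''_p\,L\Delta\,\sigma_0^{p/(p-1)}\epsilon^{-(3p-2)/(p-1)}.
\]
\end{quote}

\begin{proof}
Take $\sigma_0=\sigma\sqrt k$ and $\epsilon=cA_T^{1-\gamma}\sigma_0^\gamma$. The hypotheses on $T$ give $c\,b_k(T)/2\le\epsilon\le c\min\{\sqrt{L\Delta},\sigma_0\}$. The upper limit on $N$ equals $c''_pc^{-(3p-2)/(p-1)}T$. For small $c$, depending only on $p$, the quoted bound therefore applies with $N=T+1$.

Let $n>kn_0$, and choose disjoint sets $B_1,\dots,B_k\subset\{1,\dots,n-1\}$ of size $n_0$. Define
\[
x(w)=\frac1k\sum_{i=1}^kw_{i,B_i},\qquad f(w)=h(x(w)).
\]
Then $x(w_0)=0$, so the gap is at most $\Delta$. For $i\le k$, row $i$ of $\nabla f(w)$ equals $\nabla h(x(w))/k$ on $B_i$. All other entries vanish. Therefore
\[
\|\nabla f(w)-\nabla f(w')\|_{1,2}=\|\nabla h(x(w))-\nabla h(x(w'))\|_2\le L\|w-w'\|_{\infty,2}.
\]
Embed the oracle for $h$ in the same way. Its error has Frobenius norm $k^{-1/2}$ times the norm of the original error, so Assumption~\ref{ass:g} holds.

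An algorithm for $f$ now yields an algorithm for $h$, whose query number $T+1$ we take to be $x(\hat w)$. The bounds on $\nabla f$ follow from
\[
\|\nabla f(w)\|_{(k)}=\|\nabla h(x(w))\|_2,\qquad \|\nabla f(w)\|_{q,2}=k^{1/q-1}\|\nabla h(x(w))\|_2 .
\]

Finally, each gradient row $g$ is perpendicular to $e_n$. For a unit vector $z$ with $\langle z,e_n\rangle\ge1/2$,
\[
\|g\|_2^2-\langle g,z\rangle^2\ge\langle z,e_n\rangle^2\|g\|_2^2\ge\|g\|_2^2/4 .
\]
Under the angle condition, projection thus retains at least half of each row norm.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scale}}
\begin{proof}
Differentiating $f(Dw)=f(w)$ with respect to $D$ at the identity shows that $\G=\nabla f$. Differentiating twice with respect to $w$ gives $\nabla^2f(Dw)[h,h]=\nabla^2f(w)[D^{-1}h,D^{-1}h]$. Hence $|\nabla^2f(w)[h,h]|\le L\|h\|_{\infty,2}^2$ on $\Omega$.

If $w\in\Omega$ and $\Pp_w(h)=h$, the segment from $w$ to $w+h$ lies in $\Omega$. Taylor's theorem then gives the inequality in Assumption~\ref{ass:f}. The matrices with unit rows form a compact set on which $f$ takes all of its values, so $L_S$ and $f^\star$ are finite.
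\end{proof}

\subsection{Proof of Proposition~\ref{prop:muon}}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses three facts about the geometry: the relations \eqref{eq:facts}, the fact that $\|\cdot\|_{(k)}$ is a norm that is nondecreasing in $k$, and the descent inequality along the chosen directions. All three hold when $\Pp_w$ is replaced by the identity. Corollary~\ref{cor:q} uses only the theorem and majorization. This proves (a).

For (b), $\|\cdot\|_{(k)}$ becomes the Ky Fan $k$-norm and $\|\cdot\|_{\infty,2}$ becomes the operator norm. The matrix $U_kV_k^\top$ has $k$ singular values equal to one and the rest zero. Von Neumann's trace inequality therefore gives \eqref{eq:facts}, and the upper bounds follow as before.

In the instance of Theorem~\ref{thm:lower}, gradients and their differences have mutually orthogonal rows, so their singular values equal their row norms. Also $\|w-w'\|_{\infty,2}\le\|w-w'\|_{\mathrm{op}}$. The instance is thus $L$-smooth from the operator norm to the nuclear norm, and the same lower bounds hold.
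\end{proof}

\end{document}
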